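# A SHORT PROOF AND THE EXACT RANGE OF THE CONVERGENCE RATES FOR THE SIMPLIFIED HOMOTOPY PERTURBATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dixit stated order-optimal convergence rates for the simplified homotopy perturbation iteration, assuming a scaled operator, a tangential cone condition with constant $0<\eta<3/8$, and a small Hölder source element with exponent $0<\nu\le1$. We give a short energy proof of these rates for $\nu<\nu_*=\sqrt{1-\eta^2}/(1+\sqrt{1-\eta^2})$, with constants depending on $\nu$, $\eta$ and the discrepancy parameter. For every $\nu_*\le\nu\le1$ we construct a counterexample. The theorem is therefore false as printed, and our proof covers every exponent for which it holds.

**MSC.** 65J15, 65J20, 47J06.

**Keywords.** Nonlinear ill-posed equations, Iterative regularization, Homotopy perturbation method, Tangential cone condition, Convergence rates.

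## 1. INTRODUCTION

Many inverse problems lead to an ill-posed equation
$$F(x)=y, \tag{1}$$
where $F:D(F)\subseteq X\to Y$ is a Fréchet differentiable operator between Hilbert spaces. We take the spaces to be real; in the complex case one uses real parts of inner products. Only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available, so (1) has to be regularized.

Hanke, Neubauer and Scherzer [6] proved convergence of the nonlinear Landweber iteration under a tangential cone condition, and obtained rates under an additional range invariance condition. Cao, Han and Wang [2] introduced the related homotopy perturbation iteration. Both methods need a new derivative at every step. Simplified methods, such as that of Jose and Rajan [8], use only $A=F'(x_0)$, where $x_0$ is the initial guess. In this spirit Dixit [3] proposed the iteration
$$x_{n+1}^\delta=x_n^\delta-(2I-A^*A)A^*\big(F(x_n^\delta)-y^\delta\big),\qquad x_0^\delta=x_0. \tag{2}$$
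It is stopped at the index $n_\delta$ given by
$$\|F(x_{n_\delta}^\delta)-y^\delta\|\le\tau\delta<\|F(x_n^\delta)-y^\delta\|,\qquad 0\le n<n_\delta. \tag{3}$$
For $\delta=0$ we put $n_\delta=\infty$.

The main result of [3], its Theorems 7 and 8, concerns a solution $x^\dagger$ satisfying
$$x^\dagger-x_0=(A^*A)^\nu w \tag{4}$$
with $\|w\|$ small. Under Assumption 1 below, it asserts for all $0<\nu\le1$ that
$$\|x_n^\delta-x^\dagger\|\le C\|w\|(n+1)^{-\nu},\qquad \|A(x_n^\delta-x^\dagger)\|\le C\|w\|(n+1)^{-\nu-\frac12} \tag{5}$$
for $0\le n<n_\delta$, and that, for $\delta>0$,
$$n_\delta\le C\big(\|w\|/\delta\big)^{\frac2{2\nu+1}}, \tag{6}$$
$$\|x_{n_\delta}^\delta-x^\dagger\|\le C'\|w\|^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}. \tag{7}$$

The argument in [3], the only one we know for (2), follows the pattern of [6]. It combines a closed formula for the error, spectral estimates, bounds for convolution sums and a simultaneous induction. It has two gaps. The induction constant is defined through quantities that already contain it. Also, the convolution bound [3, Lemma 6] is applied with exponents $\ge1$ without the growing factor that it then carries.

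These gaps cannot be closed on the whole stated range. With $\eta$ the cone constant, put
$$\nu_*=\nu_*(\eta)=\frac{\sqrt{1-\eta^2}}{1+\sqrt{1-\eta^2}}. \tag{8}$$
For $0<\eta<3/8$ this number lies between $0.481$ and $1/2$. We prove (5)–(7) for $0<\nu<\nu_*$, and we show that (5) and (7) can fail for each $\nu_*\le\nu\le1$.

Our proof replaces the error formula, the spectral estimates and the convolution sums by a recursion for one scalar energy. The only result it quotes is the interpolation inequality.

The closest earlier argument is due to Jin [7]. He writes the displacement of the iterate as the adjoint derivative applied to an auxiliary vector, and estimates that vector by expanding a square. This gives the rate for $\nu=1/2$ under range invariance; see also [5]. We borrow his auxiliary sequence. Time-weighted energies and the passage to reciprocals in Lemma 4 are familiar from the analysis of gradient descent (for the latter see [9]). What we add is the particular energy (17), which works under the cone condition alone, and the matching counterexample.

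Section 2 contains the basic estimates and a brief convergence proof. Section 3 proves the rates, and Section 4 gives the counterexample.

## 2. CONVERGENCE ANALYSIS OF THE METHOD

The following hypotheses are in force in Sections 2 and 3.

**Assumption 1.** (i) $B_\rho(x_0)\subseteq D(F)$, and (1) has a solution $x^\dagger\in B_{\rho/2}(x_0)$.

(ii) $\|F'(x)\|\le\frac12$ on $B_\rho(x_0)$.

(iii) For some $0<\eta<\frac38$ and all $x,x'\in B_\rho(x_0)$,
$$\|F(x)-F(x')-A(x-x')\|\le\eta\|F(x)-F(x')\|. \tag{9}$$

(iv) $\tau>8(1+\eta)/(3-8\eta)$.

These are the hypotheses used in [3], except that we place $x^\dagger$ in the half ball in order to keep the iterates in $B_\rho(x_0)$. For the rates this is no restriction, since it follows from (4) when $\|w\|<\rho/2$.

Let $P=2I-A^*A$, so that $\frac74I\le P\le2I$. We give $X$ the second inner product $(x,x')=\langle P^{-1}x,x'\rangle$, with norm $|\cdot|$. Then
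$$|x|\le\|x\|\le\sqrt2\,|x|,\qquad (PA^*s,x)=\langle s,Ax\rangle,\qquad |PA^*s|^2\le\tfrac12\|s\|^2.$$
In this inner product, (2) is just the Landweber iteration with frozen derivative. Write
$$e_n=x_n^\delta-x^\dagger,\qquad s_n=F(x_n^\delta)-y^\delta,\qquad h_n=PA^*s_n=e_n-e_{n+1},\qquad v_n=\sum_{k<n}s_k.$$
Since $e_n=e_0-PA^*v_n$, we have
$$|e_n|^2=(e_0,e_n)-\langle v_n,Ae_n\rangle. \tag{10}$$

**Lemma 1.** *If $e\in X$ and $s\in Y$ satisfy $\|s-Ae\|\le\frac12\|s\|$, then*
$$\|Ae\|\le\tfrac32\|s\|,\qquad \|s\|^2\le2\langle s,Ae\rangle,\qquad |e-PA^*s|^2\le|e|^2-\tfrac12\|s\|^2.$$

*Proof.* The first two bounds follow from the triangle and Cauchy–Schwarz inequalities. The third follows from the second by expanding the square. □

The next result is the usual monotonicity property (cf. [3], [6]).

**Theorem 2.** *The iterates stay in $B_\rho(x_0)$ up to the stopping index. For $n<n_\delta$, Lemma 1 applies to the pair $e_n,s_n$, and*
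$$\|e_{n+1}\|\le\|e_n\|,\qquad |e_{n+1}|^2\le|e_n|^2-\tfrac12\|s_n\|^2. \tag{11}$$
*If $\delta>0$, then $n_\delta$ is finite and*
$$(n_\delta-m)\delta^2\le|e_m|^2\quad(0\le m\le n_\delta),\qquad \|Ae_{n_\delta}\|\le2\tau\delta. \tag{12}$$

*Proof.* Let $n<n_\delta$ and $x_n^\delta\in B_\rho(x_0)$. By (9), (3) and (iv),
$$\|s_n-Ae_n\|\le\eta\|s_n\|+(1+\eta)\delta\le\tfrac38\|s_n\|. \tag{13}$$
Lemma 1 gives the second part of (11). With $M=2I-AA^*$ we also have
$$\|e_{n+1}\|^2-\|e_n\|^2=-2\langle Ms_n,s_n\rangle+2\langle Ms_n,s_n-Ae_n\rangle+\|A^*Ms_n\|^2\le\big(-\tfrac72+\tfrac32+1\big)\|s_n\|^2\le0.$$
By induction $\|e_{n+1}\|\le\|e_0\|$, so $x_{n+1}^\delta\in B_\rho(x_0)$.

For $\delta>0$, summing (11) and using $\frac12\|s_n\|^2>\delta^2$ shows that $n_\delta$ is finite and gives the first part of (12). Finally, (9) gives $\|Ae_{n_\delta}\|\le(1+\eta)(\tau+1)\delta\le2\tau\delta$. □

Identity (10) also yields convergence without a source condition. This is not needed for the rates. By (9), replacing $x^\dagger-x_0$ by its orthogonal projection onto $\mathcal N(A)^\perp$ gives another solution in $B_{\rho/2}(x_0)$, so the normalization in the next theorem is always possible.

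**Theorem 3.** *Let $x^\dagger-x_0\in\mathcal N(A)^\perp$. Then the iterates for exact data converge to $x^\dagger$, and $x_{n_\delta}^\delta\to x^\dagger$ as $\delta\to0$.*

*Proof.* Since $P^{-1}e_0\in\overline{\mathcal R(A^*)}$ and the errors are bounded, $(e_0,e_n)\to0$ whenever $Ae_n\to0$. By (11), $\|v_n\|^2\le2n|e_0|^2$. Hence (10) shows that $e_n\to0$ along any sequence of indices and data for which $\sqrt{n+1}\,\|Ae_n\|\to0$.

For exact data $\sum\|Ae_n\|^2<\infty$, so such a subsequence exists, and monotonicity gives $e_n\to0$. For noisy data, each fixed iterate depends continuously on the data, so (12) gives $\limsup_{\delta\to0}n_\delta\delta^2\le|x_m^0-x^\dagger|^2$ for every $m$. Thus $n_\delta\delta^2\to0$, and $\sqrt{n_\delta+1}\,\|Ae_{n_\delta}\|\to0$ by (12). □

## 3. CONVERGENCE RATES

In this section (4) holds with $0<\nu<\nu_*$, and $C$ denotes constants depending only on $\nu$ and $\eta$. We use the interpolation inequality $\|(A^*A)^\nu x\|\le\|x\|^{1-2\nu}\|Ax\|^{2\nu}$, valid for $0<\nu\le\frac12$ (see [4]). As $P$ commutes with $A^*A$ and $\sqrt2\,\|P^{-1}\|<1$, condition (4) gives
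$$|e_0|\le\|w\|,\qquad (e_0,x)\le\|w\|\,|x|^{1-2\nu}\|Ax\|^{2\nu}\quad(x\in X). \tag{14}$$

The first lemma bounds steps and residuals by earlier errors.

**Lemma 4.** *For $0\le m\le n<n_\delta$,*
$$|h_n|\le\frac{18\,|e_m|}{n-m+1},\qquad \|s_n\|^2\le\frac{36\,|e_m|^2}{n-m+1}. \tag{15}$$

*Proof.* For $m\le k\le n$, Lemma 1 and (11) give
$$\|s_k\|^2\le2(h_k,e_k)\le2|h_k|\,|e_m|. \tag{16}$$
So it suffices to prove the first bound, and we may assume $h_n\ne0$.

Let $m\le k<n$ and $d=s_k-s_{k+1}$. By (9), Lemma 1 applies to the pair $h_k,d$. Since $h_k-PA^*d=h_{k+1}$, it gives $|h_{k+1}|\le|h_k|$ and $\|d\|^2\le4|h_k|(|h_k|-|h_{k+1}|)$. Together with (16), this yields
$$|h_k|^4=\langle s_k,Ah_k\rangle^2\le\tfrac94\|s_k\|^2\|d\|^2\le18\,|e_m|\,|h_k|^2\big(|h_k|-|h_{k+1}|\big).$$
Therefore
$$\frac1{|h_{k+1}|}-\frac1{|h_k|}\ge\frac{|h_k|-|h_{k+1}|}{|h_k|^2}\ge\frac1{18|e_m|}.$$
Sum over $k$ and use $|h_m|\le|e_m|+|e_{m+1}|\le2|e_m|$. □

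Now put $\mu=(\nu+\nu_*)/2$ and define the energy
$$L_n=\mu^2\|v_n\|^2+(1-\mu)\,n\,|e_n|^2. \tag{17}$$

**Lemma 5.** *For all integers $0\le n\le n_\delta$ we have $L_n\le C\big(\|w\|^2n^{1-2\nu}+n^2\delta^2\big)$.*

*Proof.* Let $\gamma=1-2\mu$ and $K=(1-\mu)^2/\gamma$. The inequality $\mu<\nu_*$ is equivalent to $K\eta^2<1$. Fix $0<\varepsilon<\min\{\mu-\nu,\,1-K\eta^2\}$.

Let $1\le n<n_\delta$. Expanding the squares and using $|e_{n+1}|\le|e_n|$, we get
$$L_{n+1}-L_n\le2\mu^2\langle v_n,s_n\rangle+(1-\mu)|e_n|^2-2(1-\mu)n\langle s_n,Ae_n\rangle+\omega_n,$$
where $\omega_n=\|s_n\|^2+n|h_n|^2$. Put $q=\mu s_n-(1-\mu)Ae_n$. By (10),
$$\begin{aligned}2\mu^2\langle v_n,s_n\rangle&=2\mu\langle v_n,q\rangle+2\mu(1-\mu)\langle v_n,Ae_n\rangle\\&\le\frac\gamma n\mu^2\|v_n\|^2+\frac n\gamma\|q\|^2+2\mu(1-\mu)\big[(e_0,e_n)-|e_n|^2\big].\end{aligned}$$
Expanding both sides shows that
$$\frac1\gamma\|q\|^2-2(1-\mu)\langle s_n,Ae_n\rangle=K\|s_n-Ae_n\|^2-\|s_n\|^2.$$
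These three relations combine to
$$L_{n+1}\le\Big(1+\frac\gamma n\Big)L_n+2\mu(1-\mu)(e_0,e_n)+n\big(K\|s_n-Ae_n\|^2-\|s_n\|^2\big)+\omega_n. \tag{18}$$

We bound the last three terms. By (14) and $\|Ae_n\|\le\frac32\|s_n\|$,
$$(e_0,e_n)\le\tfrac32\|w\|n^{-\nu}\big(|e_n|^2+n\|s_n\|^2\big)^{1/2}\le\varepsilon\big(|e_n|^2+n\|s_n\|^2\big)+C\|w\|^2n^{-2\nu}.$$
By (13) and $K\eta^2<1-\varepsilon$,
$$K\|s_n-Ae_n\|^2-\|s_n\|^2\le-\varepsilon\|s_n\|^2+C\delta^2.$$
By (15) with $m=0$, we have $\omega_n\le360\|w\|^2/n\le360\|w\|^2n^{-2\nu}$.

Insert these bounds in (18). Since $2\mu<1$, the terms in $n\|s_n\|^2$ have a nonpositive sum, and the term in $|e_n|^2$ is at most $\varepsilon L_n/n$. With $\beta=\gamma+\varepsilon<1-2\nu$ we obtain
$$L_{n+1}\le\Big(1+\frac\beta n\Big)L_n+C\big(\|w\|^2n^{-2\nu}+n\delta^2\big).$$
Here $L_0=0$, and $L_1\le C\|w\|^2$ by (11). Since $\prod_{j=k}^{n-1}(1+\beta/j)\le3(n/k)^\beta$, it follows that
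$$L_n\le Cn^\beta\sum_{k=1}^nk^{-\beta}\big(\|w\|^2k^{-2\nu}+k\delta^2\big)\le C\big(\|w\|^2n^{1-2\nu}+n^2\delta^2\big).\qquad\square$$

**Theorem 6.** *Let Assumption 1 and (4) hold with $0<\nu<\nu_*(\eta)$. Then (5) holds for $\delta\ge0$ and (6) holds for $\delta>0$, with $C$ depending only on $\nu$ and $\eta$.*

*Proof.* Let $\delta>0$ and $T=(\|w\|/\delta)^{2/(2\nu+1)}$, so that $\|w\|^2=T^{2\nu+1}\delta^2$. If $T\le1$, then (12) with $m=0$ gives $n_\delta\le T^{2\nu+1}\le T$. If $T>1$, take $m=\lceil T\rceil\le2T$. Either $n_\delta\le m$, or (12) and Lemma 5 give
$$(n_\delta-m)\delta^2\le|e_m|^2\le2L_m/m\le CT\delta^2.$$
This proves (6).

By (6), the noise term in Lemma 5 is bounded by a multiple of the other term. Hence, for every $\delta\ge0$,
$$L_n\le C\|w\|^2n^{1-2\nu},\qquad n\le n_\delta. \tag{19}$$
Together with $|e_0|\le\|w\|$, this is the first estimate in (5). The second follows from the first, from (15) with $m=\lfloor n/2\rfloor$, and from $\|Ae_n\|\le\frac32\|s_n\|$. □

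**Theorem 7.** *Under the hypotheses of Theorem 6, estimate (7) holds for $\delta>0$ with $C'=C\tau$.*

*Proof.* Let $e=e_{n_\delta}$ and $E=\sqrt T\,\delta=\|w\|^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}$. By (19) and (6), $\|v_{n_\delta}\|\le CT\delta$. Thus (10), (14) and (12) give
$$|e|^2\le2\tau E^{1+2\nu}|e|^{1-2\nu}+C\tau E^2.$$
If $|e|>E$, this implies $|e|^{1+2\nu}\le C\tau E^{1+2\nu}$. In either case $|e|\le C\tau E$. □

**Remark 8.** In [3] the constants are said to depend on $\nu$ alone. This is true of our $C$ whenever $\nu<\nu_*(3/8)=0.481\ldots$, because the first inequality in (13), and hence Lemma 5, can then be used with $3/8$ in place of $\eta$. Some dependence of $C'$ on $\tau$ is unavoidable, since $n_\delta=0$ for large $\tau$. It is also present in the computation in [3].

## 4. COUNTEREXAMPLE

We now show that the restriction $\nu<\nu_*$ is necessary. We use Kirszbraun's theorem [1, Chapter 1]: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

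**Theorem 9.** *Let $0<\eta<\frac38$ and $\nu_*(\eta)\le\nu\le1$. There are a Hilbert space $X=Y$, a point $x_0$ and a $C^1$ operator $F:X\to X$ with the following properties. Conditions (ii) and (iii) of Assumption 1 hold on all of $X$, and $A=F'(x_0)$ is injective. There are elements $w$ of arbitrarily small norm such that, with $x^\dagger$ given by (4) and exact data $y=F(x^\dagger)$,*
$$\sup_n\,n^\nu\|x_n-x^\dagger\|=\infty. \tag{20}$$

*Proof.* We construct a slowly decaying curve that obeys the cone condition, and then make the iteration follow it.

*Step 1: the curve.* Let $\kappa=(1-\eta^2)^{-1/2}$, so that $\nu_*=1/(1+\kappa)$. In this proof $\mu\in(\frac14,\nu_*)$ is a free parameter, and $\gamma=1-2\mu$. Let $H=L^2((0,\infty),\lambda^{-\gamma}d\lambda)$. For $b>0$ put $g(z)=z^\gamma+b$ and $f(z)=g(z)e^{-z}$. For $t>0$ define elements of $H$ by
$$\xi_t(\lambda)=f(t\lambda),\qquad u_t(\lambda)=\sqrt\lambda\,f(t\lambda),\qquad r_t(\lambda)=-\kappa\sqrt\lambda\,f'(t\lambda).$$
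Let $\Phi(t,s)=\langle r_t-u_t,r_s-u_s\rangle-\eta^2\langle r_t,r_s\rangle$. Writing $g_t=g(t\lambda)$ and $g_t'=g'(t\lambda)$, we have
$$\Phi(t,s)=\int_0^\infty\big[g_t'g_s'+(\kappa-1)(g_t'g_s+g_tg_s'-2g_tg_s)\big]e^{-(t+s)\lambda}\lambda^{1-\gamma}\,d\lambda.$$
This function is homogeneous of degree $\gamma-2$. For $t+s=1$, termwise integration gives
$$\begin{aligned}\Phi(t,s)={}&\Gamma(1+\gamma)\big[\kappa\gamma(ts)^{\gamma-1}-2(\kappa-1)(1+\gamma)(ts)^\gamma\big]\\&+(\kappa-1)b\big[\gamma(t^{\gamma-1}+s^{\gamma-1})-2(t^\gamma+s^\gamma)\big]-2(\kappa-1)\Gamma(2-\gamma)b^2.\end{aligned}$$
The first bracket decreases in $ts$, and the second is convex and symmetric. So on this segment $\Phi$ is smallest at $t=s=\frac12$, where it equals
$$4^{1-\gamma}\Gamma(1+\gamma)(\kappa+1)(\nu_*-\mu)-2^{3-\gamma}\mu(\kappa-1)b-2(\kappa-1)\Gamma(2-\gamma)b^2.$$
Choose $b$ to be the positive zero of this expression. Then $b\le c(\nu_*-\mu)$, with $c$ depending only on $\eta$. Moreover, $\Phi(t,t)=0$ and $\Phi(t,s)\ge0$ for all $t,s>0$. Consequently
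$$\|r_t-u_t\|=\eta\|r_t\|,\qquad\|(r_t-u_t)-(r_s-u_s)\|\le\eta\|r_t-r_s\|.$$

By Kirszbraun's theorem there is an $\eta$-Lipschitz map $N:H\to H$ with $N(0)=0$ and $N(r_t)=r_t-u_t$. By the contraction principle, $G=(I-N)^{-1}$ exists and is Lipschitz. It satisfies $G(0)=0$, $G(u_t)=r_t$ and
$$\|G(u)-G(u')-(u-u')\|\le\eta\|G(u)-G(u')\|,\qquad u,u'\in H. \tag{21}$$

*Step 2: truncation.* Let $0<\varepsilon<\frac1{16}$. By dominated convergence,
$$\lim_{t\to0}\big\|\min\{1,\lambda^{-\nu}\}\,\xi_t\big\|^2=\frac{b^2}{2\mu}+\frac{b^2}{2(\nu-\mu)}.$$
Since $\nu\ge\nu_*$ and $b\le c(\nu_*-\mu)$, the right side tends to $0$ as $\mu\uparrow\nu_*$. Fix $\mu$, and then $t_0\in(0,\frac12)$, so that $\|\min\{1,\lambda^{-\nu}\}\xi_{t_0}\|<\varepsilon$.

For $R>1$, let $\chi$ be the indicator function of $(0,R]$, let $\Lambda$ be multiplication by $\min\{\lambda,R\}^{1/2}$, and put $x_0=\mathbf 1_{[1,R]}\xi_{t_0}$. Then
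$$\|x_0-\chi\xi_{t_0}\|<\varepsilon,\qquad\|\Lambda^{-2\nu}x_0\|<\varepsilon. \tag{22}$$
Note that $\|\xi_1\|^2\ge\int_1^\infty e^{-2\lambda}d\lambda>\frac1{16}$. By dominated convergence we can fix $R$ so large that $\|\chi\xi_1\|>\frac14$ and
$$\int_{t_0}^1\|G(\chi u_t)-\chi r_t\|^2\,dt<\varepsilon^2. \tag{23}$$

*Step 3: smoothing.* We modify $G$ so that it is $C^1$ and $G'(\Lambda x_0)=I$, while keeping (21), (23) and $G(0)=0$.

Let $p=G(\Lambda x_0)$. Take finite-rank orthogonal projections $\Pi_j$ converging strongly to $I$, and smooth probability densities $\varphi_j$ on $\Pi_jH$ supported in $\|\zeta\|\le1/j$. Let $S_j$ be the identity minus the metric projection onto the closed ball of radius $2/j$ about $0$. This map is nonexpansive. Put
$$N_j(z)=\int_{\Pi_jH}N\big(p+S_j(\Pi_j(z-p)-\zeta)\big)\varphi_j(\zeta)\,d\zeta.$$
Each $N_j$ is smooth and $\eta$-Lipschitz, and equals $N(p)$ for $\|z-p\|\le1/j$. Also $N_j\to N$ pointwise.

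By the inverse function theorem, $G_j=(I-N_j)^{-1}$ is $C^1$. It satisfies (21), $G_j(\Lambda x_0)=p$ and $G_j'(\Lambda x_0)=I$. Furthermore,
$$\|G_j(u)-G(u)\|\le(1-\eta)^{-1}\|N_j(G(u))-N(G(u))\|\to0.$$
By dominated convergence, $G_j-G_j(0)$ satisfies (23) for large $j$. From now on $G$ denotes this map.

*Step 4: the iteration.* Let $z$ solve $\kappa z'=-\Lambda G(\Lambda z)$ with $z(t_0)=x_0$, and put $d(t)=z(t)-\chi\xi_t$. We have $\kappa\frac{d}{dt}(\chi\xi_t)=-\Lambda\chi r_t$ and $\Lambda\chi\xi_t=\chi u_t$. Squaring (21) gives $2\langle G(u)-G(u'),u-u'\rangle\ge\|u-u'\|^2$. Hence
$$\kappa\frac d{dt}\|d\|^2\le-\|\Lambda d\|^2+2\|G(\chi u_t)-\chi r_t\|\,\|\Lambda d\|\le\|G(\chi u_t)-\chi r_t\|^2.$$
By (22) and (23), $\|d(1)\|<2\varepsilon$, so $\|z(1)\|>\frac18$.

For a large integer $n$, put
$$\theta=\Big(\frac{1-t_0}{2\kappa n}\Big)^{1/2},\qquad F(x)=\theta G(\Lambda x),\qquad x^\dagger=0,\qquad y=0.$$
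Then $A=F'(x_0)=\theta\Lambda$ is injective, (9) holds on $H$ by (21), and $\sup\|F'\|\le\theta\sqrt R/(1-\eta)\to0$ as $n\to\infty$. By (22), condition (4) holds with $0<\|w\|\le\theta^{-2\nu}\varepsilon\le4\kappa\varepsilon n^\nu$. The iteration (2) reads
$$x_{k+1}=x_k-(2\theta^2I-\theta^4\Lambda^2)\Lambda G(\Lambda x_k),$$
and $\|x_k\|\le\|x_0\|$ by Theorem 2. Up to $O(n^{-2})$ per step, this is Euler's method with step $(1-t_0)/n$ for the equation defining $z$, whose right side is Lipschitz. Thus the $n$-th iterate tends to $z(1)$ as $n\to\infty$. For large $n$ we conclude that
$$n^\nu\|x_n-x^\dagger\|\ge\frac{\|w\|}{32\kappa\varepsilon}.$$

*Step 5: a single operator.* Since $\varepsilon$ was arbitrary, for each $j\ge1$ there is an example $(H_j,F_j,w_j,n_j)$ with $\sup\|F_j'\|\le2^{-j}$ whose error at step $n_j$ is at least $4^jn_j^{-\nu}\|w_j\|$. Translations and the rescaling $F_j\mapsto aF_j(\cdot/a)$, $a>0$, preserve these properties. So we may assume that the initial guess is $0$, that $F_j(0)=0$, and that $\|w_j\|=2^{-j}$.

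Let $X=\bigoplus H_j$, $F=\bigoplus F_j$ and $x_0=0$. The series of derivatives converges uniformly, so $F$ is $C^1$. Conditions (ii) and (iii) and the injectivity of $A$ pass to the direct sum, and (2) acts on each summand separately. Take $w=(0,\dots,0,w_J,w_{J+1},\dots)$. Its norm tends to $0$ as $J\to\infty$, while $n_j^\nu\|x_{n_j}-x^\dagger\|\ge2^j$ for all $j\ge J$. This proves (20). □

**Remark 10.** In this example the second estimate in (5) and the estimate (7) also fail, whatever the constants.

Indeed, $e_n\to0$ by Theorem 3, so $|e_n|^2\le2\sum_{k\ge n}\langle s_k,Ae_k\rangle\le4\sum_{k\ge n}\|Ae_k\|^2$. The second estimate in (5) would therefore contradict (20).

Next suppose that (7) holds with $y^\delta=y$ for all small $\delta$. Then (12) gives $n_{\delta/2}-n_\delta=O(\delta^{-2/(2\nu+1)})$, and summation gives $n_\delta=O(\delta^{-2/(2\nu+1)})$ along $\delta=2^{-j}$. By (7) and monotonicity, $\|e_n\|=O(n^{-\nu})$, which again contradicts (20).

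## 5. CONCLUSION

Under Assumption 1 and the source condition (4), the rates (5)–(7) for the simplified homotopy perturbation iteration follow from the energy (17) whenever $0<\nu<\nu_*(\eta)$. The remaining range $\nu_*(\eta)\le\nu\le1$ claimed in [3] admits counterexamples with arbitrarily small source elements. In particular, the rate $O(\sqrt\delta)$ for $\nu=1/2$ needs a hypothesis beyond Assumption 1, however small the constant $\eta>0$ is.
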